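# Tilt Stability and Manifold Structure on Metric Spaces with Extendable Geodesics

Claude

*Autonomous unpublished manuscript*

We study local minimizers on a complete metric space which are stable under small signed combinations of squared distance functions. In $\mathbb R^n$ this is classical tilt stability. We assume that points near $\bar x$ are joined by geodesics which extend to minimizing segments of a fixed length.

Suppose that the space is locally compact and that the local Lipschitz constant of $f$ vanishes at its local minimizer $\bar x$. We prove that $\bar x$ is stable if and only if finitely many squared distances form a bi-Lipschitz chart around $\bar x$ in which $f$ and its small perturbations are uniformly strongly convex. A single such minimizer therefore forces the space to be locally a manifold.

Without local compactness, a stable minimizer with at most quadratic growth forces the tangent space to be isomorphic to a Hilbert space. If the squared distances from all nearby points are uniformly stable, then a neighborhood of $\bar x$ is bi-Lipschitz equivalent to a Hilbert ball. No curvature bound and no uniqueness of geodesics is assumed.

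**Keywords:** Tilt stability, slope, quadratic growth, metric space, distance coordinates, Hilbert manifold.

**2020 Mathematics Subject Classification:** 49J52, 90C31, 53C23, 46B20.

## 1. Introduction

Poliquin and Rockafellar [14] call a local minimizer tilt-stable if it moves in a single-valued Lipschitz way under small linear perturbations. For a $C^2$ function this means that the Hessian is positive definite. For lower semicontinuous functions it is equivalent to uniform quadratic growth [3]; see [2, 18] for related results in Banach spaces.

Ngai and Théra [12] carried the notion to complete metric spaces, replacing the linear functions by a subspace $\mathcal C$ of Lipschitz functions. They related stability to uniform growth when $\mathcal C$ contains all distance functions. That choice excludes the basic example $\|x\|^2$ on $\mathbb R^n$. Indeed, $\|x\|^2-t\|x\|$ has a sphere of minimizers, which an arbitrarily small further perturbation reduces to a point.

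Squared distances do not have this defect. In Euclidean space their differences are affine, and they give back the classical notion. Their signed combinations are also the objective functions of Fréchet regression [13, 19]. This leads to the following question: *on which metric spaces can a smooth objective have a tilt-stable minimizer, and what replaces the positive definite Hessian?*

We address it for complete spaces satisfying the extension property $(\mathscr E)$ below.

- On a locally compact space, let $f$ have vanishing local Lipschitz constant at a local minimizer $\bar x$. Then $\bar x$ is stable exactly when there is a bi-Lipschitz chart of squared distances in which all small tilts of $f$ are uniformly strongly convex (Theorem 3.5). At a non-manifold point, every such objective acquires two minimizers under arbitrarily small tilts (Corollary 3.6).
- Without local compactness, suppose that one function with at most quadratic growth has a stable minimizer at $\bar x$. Then balls of radius $t$ about $\bar x$ are $O(t^2)$-close to balls of a Banach space isomorphic to a Hilbert space (Theorem 4.2).
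- If the functions $d(\cdot,p)^2$, for $p$ near $\bar x$, are uniformly stable, then a neighborhood of $\bar x$ is bi-Lipschitz equivalent to a Hilbert ball (Theorem 4.4).

The closest earlier results belong to metric geometry. Berestovskii [1] obtained a manifold structure from two-sided curvature bounds and extendability of geodesics. Lytchak and Nagano [11] constructed distance charts on the regular part of geodesically complete spaces with curvature bounded above. For Busemann G-spaces, where geodesics extend uniquely, Fujioka and Gu [5, 6] obtain a manifold from semiconcavity or semiconvexity of squared distances, or from convexity of small balls. Related work of Pogorelov is described in [5]. These theorems assume local compactness and a geometric condition throughout an open set. In Theorem 3.5, apart from $(\mathscr E)$ and local compactness, the hypothesis concerns one function at one minimizer, and geodesics may branch. In another direction, Huckemann and Lytchak [7] found a global topological obstruction to stable uniqueness of Fréchet means.

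Our first step uses a known principle: uniqueness of minimizers throughout a convex family of perturbations yields a minimax equality and hidden convexity (Ricceri [15]; see also [16, 17]). The main work is to turn this convexity into coordinates.

We now fix the notation. Throughout, $(X,d)$ is a complete metric space and $\bar x\in X$ is a non-isolated point. Open and closed balls are written $\mathbb B(x,r)$ and $\mathbb B[x,r]$, and $B_\rho:=\mathbb B(\bar x,\rho)$. Objective functions $f:X\to\mathbb R\cup\{+\infty\}$ are lower semicontinuous and finite at $\bar x$. The strong slope is
$$|\nabla f|(x):=\limsup_{y\to x}\frac{[f(x)-f(y)]_+}{d(x,y)}.$$

We call $f$ *flat at* $\bar x$ if it is finite near $\bar x$ and its Lipschitz constant on $B_\rho$ tends to $0$ with $\rho$. This holds for $d(\cdot,\bar x)^2$ in every metric space, and for a $C^1$ function on a normed space at a local minimizer.

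The extension property is the following.

$(\mathscr E)$ There are $\ell>0$ and a neighborhood $U$ of $\bar x$ such that, for all distinct $x,y\in U$, some isometric embedding $\sigma:[-\ell,\ell]\to X$ satisfies $\sigma(0)=x$ and $\sigma(d(x,y))=y$.

We call such a $\sigma$ a *line from $x$ through $y$*. The property holds in Banach spaces, Riemannian manifolds without boundary and G-spaces. It also holds in geodesically complete CAT(0) spaces, such as Euclidean buildings.

## 2. Squared-distance tilts and hidden convexity

Fix $r>0$ and put $B:=\mathbb B[\bar x,r]$. Let $E$ be the space of bounded continuous functions on $B$, with the supremum norm $\|\cdot\|$. For $x\in B$ set $k_x:=d(x,\cdot)^2\in E$, and let $Y:=\{k_x:x\in B\}$. Then
$$d(x,y)^2\le\|k_x-k_y\|\le4r\,d(x,y)\qquad(x,y\in B).\tag{1}$$

An absolutely summable family $a\in\ell_1(B)$ acts on $E$ by $\langle a,u\rangle=\sum_za_zu(z)$. It defines the *tilt*
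$$g_a(x):=\sum_{z\in B}a_z\,d(x,z)^2=\langle a,k_x\rangle .$$
Write $V(a):=\inf_B(f+g_a)$ and $M(a):=\operatorname{argmin}_B(f+g_a)$.

**Definition 2.1.** The function $f$ is *$\delta$-stable on $B$* if, on $\{\|a\|_1<\delta\}$, the mapping $M$ has nonempty values and is continuous for the Hausdorff distance. The point $\bar x$ is a *stable minimizer* of $f$ if, for some $r,\delta>0$, $f$ is $\delta$-stable on $\mathbb B[\bar x,r]$ and $\bar x\in M(0)$.

**Lemma 2.2.** *Let $f$ be $\delta$-stable on $B$. Then $M(a)$ is a singleton $\{x_a\}$ whenever $\|a\|_1<\delta$. Moreover, for every $u\in E$ and every nonempty closed convex set $A\subset\{\|a\|_1<\delta\}$,*
$$\inf_{x\in B}\sup_{a\in A}\{f(x)+\langle a,k_x-u\rangle\}=\sup_{a\in A}\{V(a)-\langle a,u\rangle\}.\tag{2}$$

*Proof.* If $x\in M(a)$, then $x$ is the only minimizer of $f+g_a+tk_x$ for $t>0$. Letting $t\to0$ gives $M(a)=\{x\}$.

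Only the inequality $\le$ in (2) needs proof. The function $\psi(a):=V(a)-\langle a,u\rangle$ is bounded and Lipschitz on $A$. Given $\varepsilon>0$, Ekeland's variational principle provides $a\in A$ such that $\psi(b)\le\psi(a)+\varepsilon\|b-a\|_1$ for all $b\in A$. For $b\in A$, $0<t\le 1$ and $a_t=a+t(b-a)$, we obtain
$$\psi(a)+t\langle b-a,k_{x_{a_t}}-u\rangle\le\psi(a_t)\le\psi(a)+2\delta\varepsilon t.$$
Since $x_{a_t}\to x_a$ as $t\to0$, it follows that
$$f(x_a)+\langle b,k_{x_a}-u\rangle\le\psi(a)+2\delta\varepsilon\qquad(b\in A).$$
This proves (2). □

From now on $\tau:=\min\{\delta/3,1\}$. For $0<\eta\le\tau$ define
$$f_\eta(u):=\inf_{x\in B}\{f(x)+\eta\|k_x-u\|\}\qquad(u\in E).$$

**Theorem 2.3.** *Let $f$ be $\delta$-stable on $B$.*

(i) *For $\|a\|_1,\|b\|_1\le\tau$ and $x\in B$,*
$$(f+g_a)(x)\ge V(a)+\tau d(x,x_a)^2,\qquad d(x_a,x_b)\le\frac{2r}{\tau}\|a-b\|_1.\tag{3}$$

(ii) *Each $f_\eta$ is convex and $\eta$-Lipschitz. The infimum defining $f_\tau(u)$ is attained at a unique point $m(u)$, which depends continuously on $u$. For every finite convex combination $u=\sum\lambda_ik_{x_i}$,*
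$$f(m(u))+\tau\|k_{m(u)}-u\|\le\sum\lambda_if(x_i).\tag{4}$$

*Proof.* (i) Apply (2) with $u=0$ and $A=\{a-\tau\mu:\mu\ge0,\ \|\mu\|_1=1\}$. Since $\min_\mu g_\mu(x)=0$ for every $x$, the left side equals $V(a)$. Hence there are probability vectors $\mu_j$ with
$$f+g_a\ge V(a)-1/j+\tau g_{\mu_j}\quad\text{on }B.$$
Evaluation at $x_a$ shows that $g_{\mu_j}(x_a)\to0$. By Minkowski's inequality, $g_{\mu_j}(x)\to d(x,x_a)^2$ for every $x$. This gives the first inequality in (3). Adding its instances for $a$ and $b$ yields
$$2\tau d(x_a,x_b)^2\le\langle a-b,k_{x_b}-k_{x_a}\rangle,$$
and (1) gives the second.

(ii) By (2), $f_\eta(u)=\sup_{\|a\|_1\le\eta}\{V(a)-\langle a,u\rangle\}$, which is convex and $\eta$-Lipschitz. For $\|a\|_1\le\tau$, (3) gives
$$f(x)+\tau\|k_x-u\|\ge V(a)-\langle a,u\rangle+\tau d(x,x_a)^2.$$
Choose $a$ within $\varepsilon$ of attaining the supremum for $f_\tau(u)$. We see that the closed set of $\varepsilon$-minimizers of the left side has diameter at most $(8\varepsilon/\tau)^{1/2}$. By completeness there is a unique minimizer $m(u)$. Continuity follows because $m(u')$ is a $2\tau\|u-u'\|$-minimizer of the problem for $u$. Finally, (4) follows from the convexity of $f_\tau$ and from $f_\tau(k_x)\le f(x)$. □

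**Remark 2.4.** (a) By (3), a stable minimizer remains stable when $r$ is decreased. If $B$ is compact, then $M$ is upper semicontinuous with nonempty values. In that case $\delta$-stability just means that $f+g_a$ has a *unique* minimizer whenever $\|a\|_1<\delta$.

(b) Let $\mathcal C$ be a closed subspace of the Lipschitz functions which contains $\min\{d(\cdot,z),2r\}^2$ for all $z\in B$. These functions have uniformly bounded norms. Thus $(\mathcal C,\gamma)$-weak tilt stability on $B$ in the sense of [12, Definition 3.2], for any nondecreasing gauge $\gamma$, implies $\delta$-stability for some $\delta$. All necessary conditions below therefore apply to that notion.

(c) In $\mathbb R^n$, stable minimizers are the tilt-stable minimizers of [14]. One implication follows from (3). For the other, take $\bar x=0$, so that a small tilt is $\alpha\|x\|^2+\langle v,x\rangle$ up to a constant. The contraction principle gives a point $x$ which minimizes $f+\langle v+2\alpha x,\cdot\rangle$. By uniform quadratic growth [3], it is the unique minimizer of the tilted function when $\alpha$ is small.

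Let $T_x$ be the contingent cone of $Y$ at $k_x$, that is, the set of limits of $(k_{y_j}-k_x)/t_j$ with $y_j\in B$ and $t_j\downarrow0$. A family $(y_t)_{t>0}$ *represents* $v$ at $x$ if $k_{y_t}=k_x+tv+o(t)$ as $t\downarrow 0$.

**Lemma 2.5.** *Let $f$ be $\delta$-stable on $B$ and finite at $x,y\in B$. Suppose that $0\le\varepsilon\le\tau/2$ and that $f(z)\ge f(x)-\varepsilon\|k_z-k_x\|$ for all $z\in B$. Then some $v\in T_x$ satisfies*
$$\tfrac\tau2\|v-(k_y-k_x)\|\le f(y)-f(x)+\varepsilon\|k_y-k_x\|.\tag{5}$$
*If $f=k_w$ with $w\in B$, then in addition*
$$v(w)+\tau\|v-(k_y-k_x)\|\le f(y)-f(x).\tag{6}$$

*Proof.* Put $y_0=y$ and $y_{j+1}=m((k_x+k_{y_j})/2)$. Set $v_j=2^j(k_{y_j}-k_x)$ and $s_j=2^j(f(y_j)-f(x))$. By (4), $s_{j+1}+\tau\|v_{j+1}-v_j\|\le s_j$. Hence
$$s_j+\tau\sum_{i<j}\|v_{i+1}-v_i\|\le s_0.$$
By hypothesis, $s_j\ge-\varepsilon\|v_j\|\ge-\varepsilon\|v_0\|-\frac\tau2\|v_j-v_0\|$. So every $v_j$ satisfies (5). In particular $(v_j)$ is bounded, $(s_j)$ is bounded below, and the series converges. Take $v=\lim v_j$. If $f=k_w$, then $s_j=v_j(w)$, which gives (6). □

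When $(\mathscr E)$ holds, we decrease $\ell$ and $U$ so that $\ell\le r/2$ and $U=\mathbb B[\bar x,\rho_0]$ with $\rho_0\le\ell/4$. All lines then lie in $B$. Evaluating at $\sigma(-\ell)$ gives
$$\|k_x-k_y\|\ge2\ell\,d(x,y)\qquad(x,y\in U).\tag{7}$$

Given a base point $x$ and $z\in B\setminus\{x\}$, define $\xi_z\in E^*$ by
$$\xi_z(v):=\frac{v(z)}{2d(x,z)}.$$
If $(y_t)$ represents $v$, then $\xi_z(v)=\lim(d(y_t,z)-d(x,z))/t$. For a line $\sigma$ from $x$, the functionals $\xi_{\sigma(\pm\ell)}$ have norm $1/(2\ell)$, and
$$\xi_{\sigma(\pm\ell)}(k_{\sigma(s)}-k_x)=\mp s+\frac{s^2}{2\ell}\qquad(|s|\le\ell).\tag{8}$$

## 3. Stable minimizers on locally compact spaces

In the next four lemmas, $X$ is locally compact, $(\mathscr E)$ holds, $f$ is flat at $\bar x$, and $\bar x$ is a stable minimizer of $f$. By Remark 2.4(a) we take $B$ compact, so that $E$ is separable.

The symbol $\varepsilon_\rho$ denotes a positive quantity which depends only on $\rho$ and the fixed data, and which tends to $0$ with $\rho$. It may change from one occurrence to the next. Assertions involving $\rho$ are made for all sufficiently small $\rho$.

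**Lemma 3.1.** *For $x\in B_\rho$ the following hold.*

(i) *$f(z)\ge f(x)-\varepsilon_\rho\|k_z-k_x\|$ for all $z\in B$. In particular, $f_{\tau/2}(k_x)=f_\tau(k_x)=f(x)$.*

(ii) *$\operatorname{dist}(k_y-k_x,T_x)\le\varepsilon_\rho d(x,y)$ for all $y\in B_\rho$.*

(iii) *If $u$ is a convex combination of functions $k_{x_i}$ with $d(x_i,x)\le t\le\rho$, then $\|k_{m(u)}-u\|\le\varepsilon_\rho t$.*

*Proof.* In (i) we may assume $f(z)\le f(x)$. Then (3) gives $d(z,\bar x)\le\varepsilon_\rho$, and the claim follows from flatness and (7). Assertion (ii) follows from (i), flatness and Lemma 2.5. For (iii), write $m=m(u)$. By (4), flatness and (i),
$$\tau\|k_m-u\|\le\varepsilon_\rho t+\varepsilon_\rho\|k_m-k_x\|\le\varepsilon_\rho t+\varepsilon_\rho(\|k_m-u\|+4rt).$$
The term in $\|k_m-u\|$ on the right can be absorbed on the left. □

We next use Fort's theorem [4]: an upper semicontinuous mapping from a Baire space into the nonempty compact subsets of a metric space is lower semicontinuous at the points of a dense set. Its combination with monotonicity goes back to Kenderov [9].

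**Lemma 3.2.** *There is a dense subset $\mathcal D$ of some ball $B_{\rho_1}\subset U$ with the following property. For $x\in\mathcal D$, $T_x$ is a closed linear subspace, and*
$$k_{m(k_x+tv)}=k_x+tv+o(t)\qquad(t\downarrow0),\tag{9}$$
*uniformly for $v$ in compact subsets of $T_x$.*

*Proof.* Choose $\rho_1$ small enough for Lemma 3.1(i). The mapping $x\mapsto\partial f_\tau(k_x)$ is weak* upper semicontinuous. Its values are nonempty weak* compact subsets of a ball of $E^*$, and this ball is weak* metrizable. Let $\mathcal D$ be the set of its points of lower semicontinuity in $B_{\rho_1}$.

Fix $x\in\mathcal D$. Let $N$ be the closed subspace of $E$ on which all elements of $\partial f_\tau(k_x)$ agree. Take $v=\lim(k_{y_j}-k_x)/t_j\in T_x$ and $\zeta,\zeta'\in\partial f_\tau(k_x)$. By (1), $y_j\to x$, so there are $\zeta_j\in\partial f_\tau(k_{y_j})$ converging weak* to $\zeta'$. Monotonicity gives $\langle\zeta_j-\zeta,k_{y_j}-k_x\rangle\ge0$. Hence $\langle\zeta'-\zeta,v\rangle\ge0$, and by symmetry $v\in N$.

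Conversely, let $v\in N$. Choose $\zeta\in\partial f_{\tau/2}(k_x)$. Since $f_{\tau/2}\le f_\tau$ with equality at $k_x$, also $\zeta\in\partial f_\tau(k_x)$. Therefore
$$f_\tau(k_x+tv)=f(x)+t\langle\zeta,v\rangle+o(t)\le f_{\tau/2}(k_x+tv)+o(t).$$
Both functions are Lipschitz, so the remainder is uniform on compact subsets of $N$. On the other hand, the definitions give
$$\tfrac\tau2\|k_{m(u)}-u\|\le f_\tau(u)-f_{\tau/2}(u).$$
This proves (9) on $N$, and hence $N=T_x$. □

The key step is that differentials of distance functions annihilate any prescribed finite-dimensional proper subspace.

**Lemma 3.3.** *Let $x\in\mathcal D$.*

(i) *If $\sigma$ is a line from $x$ through $z\in U\setminus\{x\}$, then $\xi_z=\xi_{\sigma(\ell)}$ on $T_x$.*

(ii) *For every finite-dimensional subspace $S\subsetneq T_x$, there is $z\in U\setminus\{x\}$ with $\xi_z|_S=0$.*

*Proof.* The function $d(\cdot,z)-d(\cdot,\sigma(\ell))$ is minimal at $x$. Thus $\xi_z-\xi_{\sigma(\ell)}\ge0$ on the linear space $T_x$, which proves (i).

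For (ii), choose a unit vector $e\in T_x\setminus S$. Put $R=2+2r/\ell$ and $Q=\{v\in S:\|v\|\le R\}$. For $v\in Q$ let
$$z=z_t(v):=m(k_x+t(e+v)),\qquad s:=d(x,z).$$
The following estimates are uniform in $v\in Q$. By (9), $k_z-k_x=t(e+v)+o(t)$. Since $0\notin e+Q$, we have $z\in U\setminus\{x\}$ for small $t$. By (1) and (7), $s=O(t)$ and $4rs\ge t\|e+v\|-o(t)$. Using (i) and (8), we get
$$t\,\xi_z(e+v)=\xi_{\sigma(\ell)}(k_z-k_x)+o(t)=-s+o(t).$$
Also $|\xi_z(e)|\le1/(2\ell)$. Hence, for $\|v\|=R$ and small $t$,
$$\xi_z(v)\le-\frac{R-1}{4r}+\frac1{2\ell}+o(1)<0.$$

Fix such a $t$. The mapping $v\mapsto\xi_{z_t(v)}|_S$ is continuous on $Q$, because $m$ is continuous and the elements of $S$ are continuous functions. Brouwer's theorem, in its variational inequality form, gives $v\in Q$ such that
$$\xi_{z_t(v)}(v'-v)\le0\qquad(v'\in Q).$$
Taking $v'=0$ shows that $\|v\|<R$. Therefore $\xi_{z_t(v)}|_S=0$. □

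**Lemma 3.4.** *Let $x,x'\in\mathcal D\cap B_\rho$. Then $T_x$ is finite-dimensional. For each $v\in T_x$ with $\|v\|\le\ell\rho$, there is $y\in B$ such that*
$$\|k_y-k_x-v\|\le\varepsilon_\rho\|v\|,\qquad d(x,y)\le\|v\|/\ell.\tag{10}$$
*Moreover,*
$$\operatorname{dist}(v,T_{x'})\le\varepsilon_\rho\|v\|\qquad(v\in T_x),\tag{11}$$
*and $\dim T_x=\dim T_{x'}$.*

*Proof.* For $0<t\le\rho$, the set $\Sigma=\{(k_y-k_x)/t:d(x,y)\le t\}$ is compact. By Lemma 3.1(ii), applied in $B_{2\rho}$, some finite set $\Gamma\subset T_x$ lies within Hausdorff distance $\varepsilon_\rho$ of $\Sigma$. Lemma 3.3(i), together with (8) for $s=\pm t$, gives
$$\max_\Gamma\xi_z\ge\tfrac12,\qquad\max_\Gamma(-\xi_z)\ge\tfrac12\qquad(z\in U\setminus\{x\}).$$
By Lemma 3.3(ii), $\Gamma$ spans $T_x$.

Now apply Lemma 3.3(ii) to hyperplanes. It shows that every nonzero $\xi\in T_x^*$ is proportional to some $\xi_z|_{T_x}$. The latter has norm at most $1/(2\ell)$, so $\max_\Gamma\xi\ge\ell\|\xi\|$. By separation, $\operatorname{conv}\Gamma$ contains the closed ball of radius $\ell$ in $T_x$.

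Given $v\ne0$ as in the statement, take $t=\|v\|/\ell$. Then $k_x+v$ is within $\varepsilon_\rho t$ of a convex combination $u$ as in Lemma 3.1(iii). The point $y=m(u)$ satisfies the first inequality in (10). By (1) it lies in $U$, and (7) gives the second.

For (11), normalize $\|v\|=\ell\rho$ and take $y\in B_{2\rho}$ as in (10). By Lemma 3.1(ii), the vector
$$k_y-k_x=(k_y-k_{x'})-(k_x-k_{x'})$$
is within $\varepsilon_\rho\rho$ of the subspace $T_{x'}$. This proves (11).

Finally, if $\dim T_x>\dim T_{x'}$, then $T_x$ contains a unit vector at distance $1$ from $T_{x'}$ [8, Lemma IV.2.3]. This contradicts (11). By symmetry the dimensions are equal. □

**Theorem 3.5.** *Let $X$ be locally compact and satisfy $(\mathscr E)$. Let $\bar x$ be a local minimizer of a function $f$ which is flat at $\bar x$. The following are equivalent.*

(i) *$\bar x$ is a stable minimizer of $f$.*

(ii) *There are $r,\eta>0$, points $z_1,\dots,z_n\in B=\mathbb B[\bar x,r]$ and an open neighborhood $\mathcal O\subset B$ of $\bar x$ such that*
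$$\pi(x)=\big(d(x,z_1)^2,\dots,d(x,z_n)^2\big)$$
*is a bi-Lipschitz map of $\mathcal O$ onto an open convex set $\Omega\subset\mathbb R^n$, and the functions $(f+g_a)\circ\pi^{-1}$, $\|a\|_1\le\eta$, are strongly convex on $\Omega$ with a common modulus.*

*Proof.* Assume (ii), and take a compact ball $B'\subset\mathcal O$ centered at $\bar x$. Then $\bar x$ is the unique minimizer of $f$ on $B'$. For small $a\in\ell_1(B')$, all minimizers of $f+g_a$ on $B'$ are therefore interior points. In the chart they are local minimizers of a strongly convex function, so there is only one. Remark 2.4(a) gives (i).

Now assume (i). Let $n$ be the common dimension of $T_x$ for $x\in\mathcal D$ near $\bar x$. Since $n$ is now fixed, we may take $\rho$ so small that the quantities $(n+1)\varepsilon_\rho$ below are as small as needed. Fix $x_0\in\mathcal D\cap B_\rho$ and put $T=T_{x_0}$.

*Step 1: the coordinates.* Take a basis $b_1,\dots,b_n$ of $T$, and choose $z_1,\dots,z_n\in B$ maximizing $|\det(b_i(z_j))|$. By Cramer's rule, $T$ has a basis $e_1,\dots,e_n$ with $e_i(z_j)=\delta_{ij}$ and $\|e_i\|=1$. Thus $Pu:=\sum_iu(z_i)e_i$ is a projection onto $T$ with $\|P\|\le n$. We identify $\mathbb R^n$ with $T$ through this basis, so that $\pi(x)=Pk_x$.

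By Lemma 3.1(ii), (7) and (11),
$$\operatorname{dist}(k_y-k_x,T)\le\varepsilon_\rho\|k_y-k_x\|$$
for $x\in\mathcal D\cap B_\rho$ and $y\in B_\rho$. By density this holds for all $x,y\in B_\rho$. Since $\|u-Pu\|\le(n+1)\operatorname{dist}(u,T)$, we obtain
$$\|k_y-k_x\|\le2\|\pi(y)-\pi(x)\|\qquad(x,y\in B_\rho).\tag{12}$$
So $\pi$ is bi-Lipschitz on $B_\rho$.

*Step 2: the image contains a ball.* Let $q\in T$ satisfy $\alpha:=\|q-\pi(\bar x)\|\le\ell\rho/12$. Let $\mu\le\alpha$ be the minimum of $\|\pi(\cdot)-q\|$ on $\mathbb B[\bar x,\rho/2]$. By (7) and (12), it is attained within distance $2\alpha/\ell$ of $\bar x$.

Suppose $\mu>0$. Choose $x\in\mathcal D$ with $d(x,\bar x)\le3\alpha/\ell$ such that $h:=q-\pi(x)$ has norm at most $2\mu$. By (11), $h$ is within $\varepsilon_\rho\mu$ of $T_x$. By (10), there is $y$ with
$$d(x,y)\le3\alpha/\ell,\qquad\|k_y-k_x-h\|\le\varepsilon_\rho\mu.$$
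Then $y\in\mathbb B[\bar x,\rho/2]$ and $\|\pi(y)-q\|\le n\varepsilon_\rho\mu<\mu$, a contradiction. Hence $q\in\pi(B_\rho)$.

*Step 3: convexity.* Let $\Omega$ be a small open ball of $T$ centered at $\pi(\bar x)$, and put $\mathcal O=B_\rho\cap\pi^{-1}(\Omega)$. Take $x_1,x_2,x\in\mathcal O$ with $\pi(x)=(\pi(x_1)+\pi(x_2))/2$. Set $u=(k_{x_1}+k_{x_2})/2$ and $m=m(u)$.

By (4), $f(m)\le\max_if(x_i)$. So (3) ensures $m\in B_\rho$ if $\Omega$ is small enough. As $Pk_x=Pu$, inequality (12) gives $\|k_x-k_m\|\le2n\|u-k_m\|$. Using Lemma 3.1(i), we deduce
$$f(x)\le f(m)+\tfrac\tau2\|k_m-u\|,\qquad\|k_x-u\|\le(2n+1)\|k_m-u\|.$$
With $\eta=\tau/(8n+4)$, inequality (4) now yields
$$f(x)+2\eta\|k_x-u\|\le\tfrac12\big(f(x_1)+f(x_2)\big).$$
Finally, $\|k_x-u\|\ge u(x)\ge d(x_1,x_2)^2/4$. Thus, for $\|a\|_1\le\eta$,
$$(f+g_a)(x)+\tfrac\eta4d(x_1,x_2)^2\le\tfrac12\big((f+g_a)(x_1)+(f+g_a)(x_2)\big).$$
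These functions are continuous and $\pi$ is bi-Lipschitz, so (ii) follows. □

In particular, all squared distances $k_z$ are differences of convex functions in the chart. Combining the theorem with Remark 2.4(a) gives the following.

**Corollary 3.6.** *Let $X$ be locally compact and satisfy $(\mathscr E)$. Suppose that no neighborhood of $\bar x$ is bi-Lipschitz equivalent to an open subset of a Euclidean space. Let $f$ be flat at its local minimizer $\bar x$. Then, for every sufficiently small $r>0$ and every $\delta>0$, some function $f+g_a$ with $\|a\|_1<\delta$ has at least two minimizers on $\mathbb B[\bar x,r]$.*

## 4. Stable minimizers without local compactness

In this section $X$ satisfies $(\mathscr E)$ but need not be locally compact or separable. For a base point $p\in\mathbb B[\bar x,\rho_0/2]$, define on $E$ the seminorm
$$|v|:=\sup\{|\xi_w(v)|:\ w\in B,\ d(w,p)\ge\ell/2\}\le\|v\|/\ell.$$
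For $x,y\in\mathbb B[p,t]$ with $t\le\rho_0/2$, we have
$$\big|\,|k_y-k_x|-d(x,y)\big|\le\frac{2t}{\ell}\,d(x,y).\tag{13}$$
Indeed, $\xi_w(k_y-k_x)$ equals $d(y,w)-d(x,w)$ times a factor within $2t/\ell$ of $1$. This difference equals $d(x,y)$ when $w=\sigma(-\ell)$ for a line from $x$ through $y$.

**Proposition 4.1.** *Let $f$ be $\delta$-stable on $B$, let $p\in\mathbb B[\bar x,\rho_0/2]$, and suppose that $0\le f\le L\,d(\cdot,p)^2$ on $B$. Then $T_p$ is a closed linear subspace isomorphic to a Hilbert space, and $|\cdot|$ is an equivalent norm on it. Every vector of $T_p$ has a representing family. Moreover,*
$$\operatorname{dist}(k_y-k_p,T_p)\le Kd(y,p)^2\qquad(y\in B),\tag{14}$$
$$\operatorname{dist}(k_p+v,Y)\le K\|v\|^2\qquad(v\in T_p,\ \|v\|\le t_0),\tag{15}$$
*where $K,t_0>0$ depend only on $r,\ell,\rho_0,\tau,L$.*

*Proof.* Write $T=T_p$ and $K_1=2L/\tau$.

*Step 1: $T$ is a convex cone.* Lemma 2.5 with $\varepsilon=0$ gives a vector of $T$ within $K_1d(y,p)^2$ of $k_y-k_p$. This proves (14). By (4),
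$$\|k_{m(u)}-u\|\le(L/\tau)t^2\qquad\text{for }u\in\operatorname{conv}\{k_y:y\in B,\ d(y,p)\le t\}.\tag{16}$$

The convex function $f_\tau$ is nonnegative and vanishes at $k_p$. If $v=\lim(k_{y_j}-k_p)/t_j$, then $d(y_j,p)=O(t_j)$ by (1) and (7). Hence $f_\tau(k_p+t_jv)=o(t_j)$, and the directional derivative $f_\tau'(k_p;v)$ vanishes.

Conversely, if $f_\tau'(k_p;v)=0$, then $m(k_p+tv)$ represents $v$, because $\tau\|k_{m(u)}-u\|\le f_\tau(u)$. So $T$ is the zero set of a nonnegative continuous sublinear function, and is a closed convex cone.

If $(y_t)$ and $(y'_t)$ represent $v$ and $v'$, then (13) gives
$$d(y_t,y'_t)/t\to|v-v'|.\tag{17}$$
In particular, $2\ell|v|\le\|v\|\le4r|v|$ on $T$.

*Step 2: smoothness.* Let $v,h\in T$. Let $(y_t)$ represent $2h$ and $(z_t)$ represent $v+h$. Put $u_t=(k_p+k_{y_t})/2$. By (4),
$$\|k_{m(u_t)}-u_t\|\le\frac{L}{2\tau}d(y_t,p)^2,$$
so $m(u_t)$ represents $h$. Evaluate $u_t-k_{m(u_t)}$ at $z_t$, divide by $t^2$, and use (17). With $\Lambda=4L/\tau$ we get
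$$|v+h|^2+|v-h|^2\le2|v|^2+\Lambda|h|^2\qquad(v,h\in T).\tag{18}$$

*Step 3: $T$ is linear.* Let $v_0\in T$, and suppose that $\mu:=\inf\{|v|:v\in v_0+T\}$ is positive. Take $v\in v_0+T$, represented by $(z_t)$, and take $s>0$. Let $\sigma_t$ be a line from $p$ through $z_t$, and put $y_t=\sigma_t(-st)$.

By (14), some $h_t\in T$ is within $O(t)$ of $(k_{y_t}-k_p)/t$. By (13), $|h_t|\to s$ and $|v-h_t|\to|v|+s$. Also $|v+h_t|\ge\mu$. Hence (18) gives
$$\mu^2+(|v|+s)^2\le2|v|^2+\Lambda s^2.$$
Letting $|v|\to\mu$ yields $2\mu s\le\Lambda s^2$ for all $s>0$, which is impossible. Thus $\mu=0$, and $-v_0\in T$ because $T$ is closed.

*Step 4: $T$ is isomorphic to a Hilbert space.* Let $h_1,\dots,h_N\in T$, and let $\mathbb E$ denote the average over $\alpha\in\{\pm1\}^N$. We claim that
$$\frac\tau L\sum|h_i|^2\le\mathbb E\Big|\sum\alpha_ih_i\Big|^2\le\frac\Lambda2\sum|h_i|^2.\tag{19}$$
The upper bound follows by iterating (18).

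For the lower bound, let $(y_t^\alpha)$ represent $\sum\alpha_ih_i$. For shorter strings of signs $\beta$, define recursively
$$y_t^\beta=m\big((k_{y_t^{\beta+}}+k_{y_t^{\beta-}})/2\big).$$
By (16), this family represents the corresponding partial sum. Since $\|k_{m(u)}-u\|\ge u(m(u))$, inequality (4) gives
$$f(y_t^\beta)+\frac\tau2\sum_\pm d(y_t^\beta,y_t^{\beta\pm})^2\le\frac12\sum_\pm f(y_t^{\beta\pm}).$$
Average over the strings of each length and sum over the lengths. Then use $0\le f\le Ld(\cdot,p)^2$, divide by $t^2$, and apply (17). This proves (19).

Thus $T$ has type 2 and cotype 2. By Kwapień's theorem [10], such a Banach space is isomorphic to a Hilbert space.

*Step 5: proof of (15).* For $0<t\le\min\{\rho_0/2,\ell/K_1\}$, consider the bounded set
$$\Gamma_t=\{h\in T:\ \|h-(k_y-k_p)\|\le K_1t^2\text{ for some }y\in\mathbb B[p,t]\}.$$
Let $\xi$ be a unit functional on $(T,|\cdot|)$. By reflexivity, $\xi(v)=|v|=1$ for some $v\in T$. Let $(z_s)$ represent $v$, and let $\sigma_s$ be a line from $p$ through $z_s$. Put $\xi^s=\xi_{\sigma_s(-\ell)}$.

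These functionals have norm at most $1$ for $|\cdot|$, and $\xi^s(v)\to1$ by (8). By (18), the norm of $T$ is Fréchet differentiable at $v$. Šmulyan's lemma therefore gives $\xi^s|_T\to\xi$ in norm. Using $y=\sigma_s(t)$ in (8), we obtain
$$\sup_{\Gamma_t}\xi^s\ge t-K_1t^2/(2\ell)\ge t/2.$$
Hence $\sup_{\Gamma_t}\xi\ge t/2$.

By separation, the closed convex hull of $\Gamma_t$ contains every $v\in T$ with $|v|\le t/2$. For these vectors, (16) gives $\operatorname{dist}(k_p+v,Y)\le(K_1+L/\tau)t^2$. Taking $t=2|v|$ proves (15). □

**Theorem 4.2.** *Assume $(\mathscr E)$. Let $\bar x$ be a stable minimizer of a function satisfying $f(x)\le f(\bar x)+Ld(x,\bar x)^2$ near $\bar x$. Then there is a Banach space $T$, isomorphic to a Hilbert space, such that the Gromov–Hausdorff distance between $\mathbb B[\bar x,t]$ and the closed ball of radius $t$ in $T$ is $O(t^2)$ as $t\to0$.*

*Proof.* Decrease $r$, subtract $f(\bar x)$, and apply Proposition 4.1 with $p=\bar x$. Take $T=(T_p,|\cdot|)$. Relate $y\in\mathbb B[p,t]$ to $v\in T$, $|v|\le t$, when $\|k_y-k_p-v\|\le Ct^2$.

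For large $C$ and small $t$, every point of either ball has a partner. This follows from (13)–(15), after multiplying the vector involved by a factor $1-O(t)$ to stay inside the balls. By (13), the relation distorts distances by $O(t^2)$. □

To obtain a chart, we use stability at neighboring points.

$(\mathscr S)$ There are $r,\delta>0$ such that $d(\cdot,p)^2$ is $\delta$-stable on $\mathbb B[\bar x,r]$ for every $p$ near $\bar x$.

Under $(\mathscr S)$, Proposition 4.1 applies at all $p$ near $\bar x$, with $L=1$ and the same constants. For a tilt $g=g_b$, set
$$Dg(p):=\langle b,\cdot\rangle|_{T_p}\in T_p^*,$$
with the norm dual to $\|\cdot\|$. This is the derivative of $g$ along representing families. Hence it vanishes at local minimizers of $g$, and $|\nabla g|(p)\ge2\ell\|Dg(p)\|$ by (7).

Below, $\asymp$ denotes comparison up to positive factors depending only on $r,\ell,\rho_0,\tau$. The constants $c,C>0$ have the same dependence.

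**Lemma 4.3.** *Assume $(\mathscr E)$ and $(\mathscr S)$. There is $\rho>0$ with the following property. Let $F=k_y+g_a$ with $\|a\|_1\le\tau$, and let $x$ be its minimizer on $B$. If $x,y,p\in B_\rho$, then*
$$d(p,x)^2\asymp F(p)-F(x)\asymp\|DF(p)\|^2.\tag{20}$$

*Proof.* Choose $\rho\le\min\{\rho_0/3,\tau\ell/4\}$ so that $(\mathscr S)$ applies on $B_\rho$. We have $F=g_b$ with $\|b\|_1\le2$, and $DF(x)=0$. So (14) and (3) give the first comparison.

By (15),
$$F(p)-F(x)\ge t\|DF(p)\|-2Kt^2\qquad(0\le t\le t_0).$$
Since $\|DF(p)\|\le2$, we may take $t$ to be a small fixed multiple of $\|DF(p)\|$. This gives $F(p)-F(x)\ge c\|DF(p)\|^2$.

For the reverse inequality, note that $k_y(z)\le k_y(p)$ implies $z\in B_{3\rho}\subset U$ and
$$k_y(p)-k_y(z)\le4\rho\,d(z,p)\le\tfrac\tau2\|k_z-k_p\|.$$
So Lemma 2.5 applies to $k_y$, with base point $p$ and second point $x$. By (5) and (6), it gives $v\in T_p$ with
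$$\|v\|\le Cd(p,x),\qquad DF(p)v\le F(x)-F(p).$$
Thus $F(p)-F(x)\le C\|DF(p)\|\,d(p,x)$. The first comparison completes the proof. □

**Theorem 4.4.** *Assume $(\mathscr E)$ and $(\mathscr S)$. Then an open neighborhood of $\bar x$ is bi-Lipschitz equivalent to an open ball of a Hilbert space.*

*Proof.* We show that $\Pi(y):=Dk_y(\bar x)\in T_{\bar x}^*$ is a chart. Let $\rho$ be as in Lemma 4.3, and put $\rho'=\tau\rho/6$.

*Step 1: the bi-Lipschitz estimate.* We claim that
$$\|Dk_{y'}(p)-Dk_y(p)\|\asymp d(y,y')\qquad(p,y,y'\in\mathbb B[\bar x,\rho']).\tag{21}$$
Let $\theta=\tau/(1+\tau)$ and
$$\Delta(y,p,q):=d(y,p)^2+\tau d(p,q)^2-\theta d(y,q)^2.$$
By the triangle inequality $\Delta\ge0$. Equality holds when $p$ lies on a segment from $y$ to $q$ and $d(y,p)=\tau d(p,q)$. Given $y$ and $p$, use $(\mathscr E)$ to choose such a $q$, with $q=p$ if $y=p$. Then $d(q,\bar x)\le3\rho'/\tau$. Since $p$ minimizes $\Delta(y,\cdot,q)$, we have $Dk_y(p)+\tau Dk_q(p)=0$.

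Up to a constant, $\Delta(\cdot,p,q)$ equals $k_p-\theta k_q$, and it attains its minimum $0$ at $y$. By (20),
$$\Delta(y',p,q)\asymp d(y,y')^2.$$
Up to a constant, $\Delta(y',\cdot,q)$ equals $k_{y'}+\tau k_q$. It attains its minimum $0$ on a segment from $y'$ to $q$, hence in $B_\rho$. By (20) again,
$$\Delta(y',p,q)\asymp\|Dk_{y'}(p)+\tau Dk_q(p)\|^2=\|Dk_{y'}(p)-Dk_y(p)\|^2.$$
This proves (21). In particular, $\Pi$ is bi-Lipschitz on $\mathbb B[\bar x,\rho']$.

*Step 2: the image contains a ball.* Let $B'=\mathbb B[\bar x,\rho'/2]$. Fix $a$ with $\|a\|_1\le\eta$, where $\eta>0$ is small. For $y\in B'$, put $F_y=k_y+g_a$ and let $x(y)$ be its minimizer on $B$. By (3), $d(x(y),y)\le2r\eta/\tau\le\rho'/2$. Consider the continuous function
$$G(y):=F_y(\bar x)-\min_BF_y\asymp d(\bar x,x(y))^2.$$
It satisfies $\sqrt{G(\bar x)}\le C\eta$.

Fix $y\in B_{\rho'/2}$ and write $x=x(y)$. Since $DF_y(x)=0$, (20) and (21) give
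$$F_{y'}(x)-\min_BF_{y'}\le Cd(y,y')^2\qquad(y'\in B').$$
With $h=k_{\bar x}-k_x$, it follows that
$$G(y')\le G(y)+h(y')-h(y)+Cd(y,y')^2.$$
Using (21) at the base point $y$, we get
$$|\nabla G|(y)\ge2\ell\|Dh(y)\|\asymp d(\bar x,x)\asymp\sqrt{G(y)}.$$
So the slope of $\sqrt G$ is at least $c$ at all points of $B_{\rho'/2}$ where $G>0$.

Apply Ekeland's principle to $\sqrt G$ on $B'$. It gives a point $y$ with $d(y,\bar x)\le2C\eta/c$ which minimizes $\sqrt G+\frac c2d(\cdot,y)$. For small $\eta$, this point lies in $B_{\rho'/2}$, and the slope of $\sqrt G$ there is at most $c/2$. Hence $G(y)=0$. This means that $\bar x$ minimizes $F_y$, so $\Pi(y)=-Dg_a(\bar x)$.

The convex set $\{-Dg_a(\bar x):\|a\|_1\le\eta\}$ has support function $\eta\|\cdot\|$ on $T_{\bar x}$. By reflexivity, it is norm dense in the ball of radius $\eta$ of $T_{\bar x}^*$. The set $\Pi(B')$ is complete by (21), so it contains this ball.

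Finally, equip $T_{\bar x}^*$ with an equivalent Hilbert norm. The preimage in $B_{\rho'}$ of a small open ball about $0=\Pi(\bar x)$ is the required neighborhood. □

## 5. Concluding remarks and perspectives

Some restriction on $f$ is necessary in Theorems 3.5 and 4.2, since $\bar x$ is a stable minimizer of $d(\cdot,\bar x)$ in every metric space. Property $(\mathscr E)$ cannot be dropped either. Condition $(\mathscr S)$ holds on every closed convex subset of a Hilbert space, including a half-line and the Hilbert cube.

The conclusions cannot be strengthened to a Riemannian structure. Take $\mathbb R^n$ with a norm which is $C^2$ away from the origin but not strictly convex. Its square has a Lipschitz gradient, so the squared Euclidean norm has a stable minimizer, although geodesics branch. Likewise, $\ell_2$ with the non-Hilbertian norm $(\|x\|_2^2+\|x\|_4^2)^{1/2}$ satisfies $(\mathscr E)$ and $(\mathscr S)$, because the squared norm is strongly convex and has a Lipschitz gradient.

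Two questions are left open. Without local compactness, one stable minimizer gives only the approximation of Theorem 4.2, and we do not know whether one stable minimizer of a flat function already yields a chart. It would also be interesting to obtain a version of Theorem 3.5 without $(\mathscr E)$, with convex sets as local models.
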